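# The Worst-Case Benefit of Symmetric Coupling in Adaptive Robust Optimization with Uncertain Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Na, Stellato and Wang bound the benefit of coupling uncertain constraint coefficients by a shrinkage factor. Under a global budget or norm constraint, their adaptive bound grows polynomially in the number $m$ of constraints. We determine how far it can be improved in their linear model with positive right hand sides. We assume that each coefficient has its own scale, that the constraint-wise sets are boxes or budget sets, and that the coupling is invariant under permutations and sign changes of the scaled deviations. For every such coupling, the worst-case benefit is, up to absolute constants, the reciprocal of a *harmonic shrinkage factor*, obtained from one linear maximization.

For boxes we also find exact asymptotics as $k=\min\{m,p\}\to\infty$, where $p$ is the number of variables. For an $\ell_q$ ball of radius $R\le1$, the bound $(mp)^{1/q}/R$ becomes $(\kappa_q+o(1))\,p^{1/q}\ln k/R$, with $\kappa_q$ explicit. For a total budget $pk^\theta$, where $1/\theta>1$ is not an integer, the worst-case benefit tends to $\lceil1/\theta\rceil$. Finally, their bound $mp$ on the benefit of adaptivity for nonnegative convex sets becomes $(1+o(1))\,p\ln k$ when the set contains its extreme single-coefficient deviations, and it can fail otherwise.

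## 1 Introduction

A robust model that protects every constraint separately lets all constraints meet their worst cases at once. A coupling set removes such scenarios, and an adaptive decision maker can profit from their removal. Bertsimas et al. (2023) measure this profit by a shrinkage factor: if the coupled set contains the constraint-wise set scaled by $\rho_{\rm aro}$, then the optimal value improves by at most $1/\rho_{\rm aro}$.

Under right hand side uncertainty, this bound is attained for every compact convex coupled set (Section 3.4). Under coefficient uncertainty it suggests that the benefit grows polynomially with the number of constraints. In this work, we show that for boxes with a symmetric coupling the growth is at most logarithmic, and we construct examples that match our bounds.

### 1.1 Resource allocation example

Consider $n$ products that share $n$ resources. The amount of resource $i$ used by product $j$ is $\sigma_{ij}\zeta_{ij}$, where the scale $\sigma_{ij}>0$ is known and $|\zeta_{ij}|\le1$. Production is chosen after $\zeta$ is observed. The table shows the largest factor by which one global constraint on $\zeta$ can raise the optimal profit, over all scales, capacities and prices.

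| Coupling | Bound $1/\rho_{\rm aro}$ | True worst case |
|---|---|---|
| $\sum\zeta_{ij}^2\le1$ | $n$ | $(1+o(1))\sqrt{2n/\pi}\,\ln n$ |
| $\sum\lvert\zeta_{ij}\rvert\le1$ | $n^2$ | $(1+o(1))\,n\ln n$ |
| $\sum\lvert\zeta_{ij}\rvert\le n$ | $n$ | $\Theta(\log n)$ |
| $\sum\lvert\zeta_{ij}\rvert\le n^{1.4}$ | $n^{0.6}$ | $3+o(1)$ |
| $\sum\lvert\zeta_{ij}\rvert\le n^{1.6}$ | $n^{0.4}$ | $2+o(1)$ |

The reason is that the adversary chooses both a scenario and the dual multipliers that certify it. By concentrating the multipliers, it can make a few coefficients in each column do the work of the whole column. The examples show the limits of this strategy.

### 1.2 Related work

**Benefit of coupling.** Theorem 4.2 of Bertsimas et al. (2023) is the bound $1/\rho_{\rm aro}$. Their Examples 4.2 and 4.3 evaluate it for a box intersected with a norm ball, and their Lemma 4.1 gives the bound $mp$. Those two examples use equal scales. All rows then have the same projection, in which case static solutions are optimal (Bertsimas et al., 2015). We allow arbitrary scales, which leaves the shrinkage factors unchanged and makes adaptivity useful.

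**Performance of static solutions.** Static solutions are optimal under constraint-wise uncertainty, given a compactness condition (Ben-Tal et al., 2004). For packing problems, Bertsimas et al. (2015) characterize their performance by a measure of non-convexity. We use the same dual viewpoint.

The closest work is by Awasthi et al. (2019). For column-wise and constraint-wise sets they prove an adaptivity gap of $O(\log p\cdot\log(m+p))$. Applied to a column-wise subset of our coupled set, this bounds the benefit for boxes by $O(\log p\cdot\log(m+p))/\rho_{\rm ro}$, where $\rho_{\rm ro}$ is the static shrinkage factor. It is the only earlier improvement on $1/\rho_{\rm aro}$ that we know for these sets. Our bound implies $O(\log(1+k))/\rho_{\rm ro}$ and has the right order for each coupling. The cyclic example in Section 3.2 adapts the harmonic matrix with which they exhibit a logarithmic gap.

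**Random reweighting.** Our upper bounds rescale dual multipliers by heavy-tailed random factors. This device underlies precision sampling (Andoni et al., 2011) and the series representation of stable laws (LePage et al., 1981). We use the superposition theorem and Campbell's formula for Poisson processes (Kingman, 1993).

### 1.3 Our contributions

Our results concern the model of Section 2.

1. For box or budget rows and every symmetric coupling, we determine the worst-case benefit up to absolute constants (Theorem 3.1).
2. For box rows, we determine it asymptotically for $\ell_q$ balls inside the box (Theorem 4.1) and for total budgets $pk^\theta$ with $1/\theta>1$ not an integer (Theorem 4.2).
3. For nonnegative convex sets that contain their extreme single-coefficient deviations, we show that the largest benefit of adaptivity is $(1+o(1))\,p\ln k$. Without that hypothesis it is unbounded (Section 5).

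### 1.4 Outline

Section 2 gives the model and its dual. Section 3 treats general symmetric couplings, and Section 4 gives exact asymptotics. Section 5 compares adaptive and static solutions, and Section 6 concludes. The appendices prove the theorems of Sections 4 and 5.

## 2 Adaptive robust modeling

We write $[m]=\{1,\dots,m\}$ and $H_n=\sum_{r\le n}1/r$. The entrywise product is denoted by $\circ$, and norms of matrices are entrywise. A matrix $u$ has rows $u_i$ and columns $u_{\cdot j}$.

### 2.1 Constraint-wise and coupled uncertainty

Given a scenario set $\mathcal U\subset\mathbb R^{m\times p}$, the adaptive problem is

$$
\begin{array}{ll}
\text{maximize} & c^Tx+\inf_{u\in\mathcal U}d^Ty(u)\\
\text{subject to} & u_i^T(x,y(u))\le b_i,\quad\forall u\in\mathcal U,\ \forall i\in[m].
\end{array}\tag{1}
$$

Here $x\in\mathbb R^{n_1}$, $y(u)\in\mathbb R^{n_2}$ and $p=n_1+n_2$. We assume $b>0$ and $f=(c,d)\ne0$, and we put $k=\min\{m,p\}$. The static problem requires $y$ to be constant.

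Fix a row budget $\Delta\in[p]$, as in Bertsimas and Sim (2004), and let

$$B=\{\zeta\in[-1,1]^{m\times p}\mid\|\zeta_i\|_1\le\Delta,\ \forall i\in[m]\}.$$

The case $\Delta=p$ is the box.

**Definition 2.1.** A *symmetric coupling* is a compact convex set $Z\subseteq[-1,1]^{m\times p}$, other than $\{0\}$, that is invariant under permutations and sign changes of the $mp$ entries.

Both $B$ and $Z$ are closed under decreasing the absolute values of entries. For a matrix of scales $\sigma>0$, the constraint-wise and coupled sets are

$$U=\sigma\circ B,\qquad\overline U=U\cap(\sigma\circ Z).$$

Their adaptive values are $z_{\rm aro}$ and $z_{\rm acp}$, and their static values are $z_{\rm ro}$ and $z_{\rm cp}$. Let $\Pi(\overline U)$ be the product of the row projections of $\overline U$. The shrinkage factors

$$\rho_{\rm aro}=\max\{\rho\mid\rho U\subseteq\overline U\},\qquad\rho_{\rm ro}=\max\{\rho\mid\rho U\subseteq\Pi(\overline U)\}$$

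do not depend on $\sigma$.

**Definition 2.2.** The *worst-case benefit* $\Phi$ of $Z$ is the supremum of $z_{\rm acp}/z_{\rm aro}$ over $\sigma>0$, $b>0$, $f\neq0$ and the split $p=n_1+n_2$.

Thus $\Phi$ is the best bound that, like $1/\rho_{\rm aro}$, uses only $B$ and $Z$.

### 2.2 Dual formulation

For $S=B$ or $S=B\cap Z$, define

$$V(S)=\inf\Big\{b^T\lambda\ \Big|\ \lambda\ge0,\ \zeta\in S,\ \zeta\ge0,\ \sum_i\lambda_i\sigma_{ij}\zeta_{ij}\ge|f_j|,\ \forall j\in[p]\Big\}.$$

**Lemma 2.1.** *We have $z_{\rm ro}=z_{\rm aro}=V(B)$ and $z_{\rm acp}\le V(B\cap Z)$, with equality if $n_1=0$. Hence $\Phi=\sup V(B\cap Z)/V(B)$. This supremum is unchanged if we allow all $\sigma\ge0$ with $V(B)<\infty$.*

*Proof.* By weak duality, the value of (1) is at most

$$\inf\{b^T\lambda\mid\lambda\ge0,\ u\in\mathcal U,\ u^T\lambda=f\}.\tag{2}$$

If $n_1=0$, each scenario is a separate feasible linear program, and equality holds. For $\mathcal U=\sigma\circ S$, the quantity (2) equals $V(S)$, since we may shrink each column of $\zeta$ and change signs.

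The dual of the static problem under $U$ chooses each row $u_i$ independently. Since $U$ is a product over rows, this dual is again (2). Therefore $V(B)=z_{\rm ro}\le z_{\rm aro}\le V(B)$.

For the last claim, add $\varepsilon>0$ to every entry of $\sigma$. This does not increase $V(B)$. As $\varepsilon\to0$, feasible pairs $(\lambda,\zeta)$ of bounded cost have a limit point that is feasible for $\sigma$. So $V(B\cap Z)$ does not drop in the limit. ∎

For fixed $\zeta$, a basic optimal $\lambda$ has at most $k$ positive entries. We always choose optimal pairs of this kind.

## 3 Worst-case improvement under symmetric coupling

### 3.1 The harmonic shrinkage factor

List the entries of $\zeta$ in any fixed order as $\zeta^1,\dots,\zeta^{mp}$.

**Definition 3.1.** Let $N=k\Delta$, and let $w_n=1/\lceil n/p\rceil$ for $n\in[N]$. The *harmonic shrinkage factor* is

$$\rho_H=\frac{h}{\|w\|_1},\qquad\text{where}\quad h=\max_{\zeta\in Z}\sum_{n\le N}w_n\zeta^n.$$

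The vector $w$ lists $p$ ones, then $p$ halves, then $p$ thirds, and so on. Using $m\Delta$ equal weights instead gives $\rho_{\rm aro}$. We have $\rho_{\rm aro}\le\rho_H\le1$.

**Theorem 3.1.** *For all $m$, $p$, $\Delta\in[p]$ and every symmetric coupling $Z$,*

$$\frac1{12\,\rho_H}\le\Phi\le\frac{5184}{\rho_H}.$$

*If $N\le p$, then $\Phi=1/\rho_H$.*

We have not optimized the constants. Throughout the proof, $D=\lceil N/p\rceil\le k$.

### 3.2 Examples attaining the bound

*Proof of the lower bound.* In both constructions, unspecified entries of $\sigma$ and $f$ are zero.

Suppose first that $N\le p$, so that $w$ is the all-ones vector. Give $k$ rows disjoint sets of $\Delta$ columns. Put $\sigma_{ij}=1$ on these entries, $f_j=1$ on these columns, and $b=\mathbf 1$. Then $V(B)=k$. A feasible pair for $B\cap Z$ has $\zeta_{ij}\ge1/\lambda_i$ on these entries, so

$$\Delta\sum_{i\le k}1/\lambda_i\le h=k\Delta\rho_H.$$

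By the Cauchy–Schwarz inequality, $\sum_i\lambda_i\ge k/\rho_H$.

Now suppose that $N>p$. Let $D'=\lfloor N/p\rfloor$, $g=\lfloor p/k\rfloor$ and $p'=gk>p/2$. Index $k$ rows by $\mathbb Z_k$ and $p'$ columns by $(a,l)\in\mathbb Z_k\times[g]$. Set

$$\sigma_{a+r,(a,l)}=1/r\quad(r\in[D']),\qquad f_{(a,l)}=H_{D'},\qquad b_i=1/k.$$

Each row has at most $gD'\le\Delta$ nonzero entries. Taking $\lambda_i=1$ on the $k$ rows shows that $V(B)\le1$.

Let $(\lambda,\zeta)$ be feasible for $B\cap Z$ with cost $\tau$, and consider the matrix with entries $\lambda_i\sigma_{ij}/\tau$. For $t>0$, row $i$ has at most $g\lambda_i/(\tau t)$ entries of size at least $t$. The whole matrix therefore has at most $p'/t$ such entries.

Delete the columns that contain an entry of size at least $2$. At least $p'/2>p/4$ of the $p'$ columns remain. They contain at most $N$ nonzero entries, and the $n$-th largest is at most $\min\{2,p'/n\}\le2w_n$. Summing their constraints and using the symmetry of $Z$ gives

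$$\frac p4H_{D'}\le2\tau h\le2\tau\rho_H\,pH_D\le3\tau\rho_H\,pH_{D'},$$

because $D\le D'+1$. Thus $\tau\ge1/(12\rho_H)$. ∎

### 3.3 Reweighting the multipliers

Let $P_1,\dots,P_m$ be independent unit-rate Poisson processes on $(0,\infty)$. For $L,M\ge1$, define

$$X_i=\sum_{t\in P_i,\ t\le L}\min\{1/t,M\}.$$

The next lemma shows that this single random reweighting produces a harmonic profile in every column, whatever the original profile was.

**Lemma 3.1.** *We have $\mathbb EX_i=1+\ln(LM)$. Let $(a_i)_{i\in I}$ be positive numbers with sum $1$. The points $t/a_i$, for $i\in I$ and $t\in P_i$, form a unit-rate Poisson process $G_1<G_2<\cdots$. If $i(n)$ is the row that produces $G_n$, then*

$$a_iX_i\ge\sum_{n:\ i(n)=i,\ G_n\le L}\min\{1/G_n,\ a_iM\}.$$

*Proof.* The mean is $\int_0^L\min\{1/t,M\}\,dt$. The process $P_i/a_i$ has rate $a_i$, and rates add under superposition. If $G_n=t/a_i\le L$, then $t\le L$, and $t$ contributes $\min\{1/G_n,a_iM\}$ to $a_iX_i$. ∎

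*Proof of the upper bound in Theorem 3.1.* Let $(\lambda,\zeta)$ be optimal for $V(B)$, with both supported on at most $k$ rows. Then $\|\zeta\|_1\le N$.

Suppose that $N\le p$. Averaging a maximizer in Definition 3.1 shows that $Z$ contains every matrix with at most $N$ nonzero entries, all equal to $\rho_H$. By convexity, $\rho_H\zeta\in Z$. The pair $(\lambda/\rho_H,\rho_H\zeta)$ then gives $\Phi\le1/\rho_H$.

From now on $N>p$, so $D\ge2$.

*Step 1: a profile in $Z$.* Take a maximizer in Definition 3.1 that is nonnegative, nonincreasing and zero after position $N$. Average it within consecutive groups of $p$ positions. This gives numbers $1\ge v_1\ge\dots\ge v_D\ge0$ such that a matrix whose entries are $p$ copies of $v$, padded with zeros, lies in $Z$. Moreover,

$$s:=\sum_{r\le D}\frac{v_r}{r}=\frac hp\ge\rho_HH_{D-1}\ge\frac23\rho_HH_D.\tag{3}$$

*Step 2: blocks.* With $\lambda$ fixed, choose $\zeta$ to be a vertex of its feasible polytope. Besides the bounds $0\le\zeta_{ij}\le1$, this polytope has at most $k+p$ constraints. So $\zeta$ has at most $2p$ fractional entries, and at most $N+2p$ nonzero entries.

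In each column, partition the positions with $\lambda_i\sigma_{ij}\zeta_{ij}>0$ into as few blocks of size at most $D$ as possible. The total number of blocks is at most $p+(N+2p)/D\le3p$.

Let $\mu_E$ be the sum of $\lambda_i\sigma_{ij}\zeta_{ij}$ over a block $E$. Discard its terms smaller than $\mu_E/(2D)$. The remaining terms sum to at least $\mu_E/2$. Dividing them by their sum gives numbers $a_i\ge1/(2D)$.

*Step 3: covering a block.* Take $M=2D$, $L=2D^2$ and $\lambda_i'=\lambda_i(H_D+X_i)$. Apply Lemma 3.1 to the numbers $a_i$ of a block $E$ in column $j$. Let $\xi=\xi_E$ be the least positive integer such that $G_n\le2n$ for all $n\ge\xi$. Since $\Pr(G_n>2n)\le e^{-n}\,\mathbb Ee^{G_n/2}=(2/e)^n$,

$$\mathbb E\xi\le1+\sum_{n\ge1}n(2/e)^n<12.$$

We choose values $t_{ij}$ on the remaining positions of $E$, whose nonzero members form a sub-multiset of $\xi$ copies of $v$, such that

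$$\sum_ia_i(H_D+X_i)\,t_{ij}\ge s/2.\tag{4}$$

If $\xi\ge D$, set every $t_{ij}$ to $v_1$. The left side of (4) is then at least $H_Dv_1\ge s$.

If $\xi<D$, label the point $G_n$ by $v_{\lceil n/\xi\rceil}$ for $n\le D\xi$. Let $t_{ij}$ be the largest label among the points of row $i$, or zero if there is none. The $\xi$ points with $\lceil n/\xi\rceil=r$ satisfy $G_n\le G_{r\xi}\le2r\xi\le L$. Also $a_iM\ge1$. By Lemma 3.1, these points contribute at least $\xi\cdot v_r/(2r\xi)$ to the left side of (4). Summing over $r$ proves (4).

Set all other entries of $t$ to zero.

*Step 4: one realization.* We have

$$\mathbb E\,b^T\lambda'=\big(H_D+1+\ln(4D^3)\big)\,b^T\lambda\le6H_D\,b^T\lambda,\qquad\mathbb E\sum_E\xi_E<36p.$$

By Markov's inequality, some realization has both $b^T\lambda'\le12H_D\,b^T\lambda$ and $\sum_E\xi_E\le72p$.

Group the copies of $v$ into $72$ batches of at most $p$ copies. This writes $t$ as a sum of $72$ members of $Z$, so $t/72\in Z$. Hence $\zeta'=\zeta\circ t/72$ lies in $B\cap Z$. By (3) and (4),

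$$\sum_i\lambda_i'\sigma_{ij}\zeta_{ij}'\ge\frac1{72}\sum_{E\text{ in column }j}\frac{\mu_E}2\cdot\frac s2\ge\frac{\rho_HH_D}{432}\,|f_j|.$$

Scaling $\lambda'$ by $432/(\rho_HH_D)$ gives $V(B\cap Z)\le5184\,V(B)/\rho_H$. ∎

### 3.4 Budget and norm couplings

**Corollary 3.1.1.**

1. *If $\Delta=p$, then $\Phi=O(H_k/\rho_{\rm ro})$ for every symmetric coupling.*
2. *If $Z=\{\|\zeta\|_\infty\le1,\ \|\zeta\|_1\le\Gamma\}$ with $0<\Gamma\le k\Delta$, then*
$$\frac1{\rho_{\rm aro}}=\frac{m\Delta}{\Gamma},\qquad\Phi=\Theta\left(\frac{\ln(1+k\Delta/p)}{\ln(1+\Gamma/p)}\right).$$
3. *If $\Delta=p$ and $Z=\{\|\zeta\|_\infty\le1,\ \|\zeta\|_q\le R\}$ with $1\le q<\infty$ and $0<R\le(kp)^{1/q}$, then*
$$\frac1{\rho_{\rm aro}}=\frac{(mp)^{1/q}}R,\qquad\Phi=\Theta_q\left(\frac{\ln(1+k)}{\ln(1+Rp^{-1/q})}\right).$$

*Proof.* For part 1, $\|w\|_1=pH_k$. The set $Z$ contains a row of $p$ entries equal to $\rho_{\rm ro}$, so $h\ge p\rho_{\rm ro}$.

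For part 2, let $W(x)=\int_0^xdt/\lceil t/p\rceil$. Then $h=W(\Gamma)$ and $\|w\|_1=W(N)$. The function $W(x)$ lies between $p\ln(1+x/p)$ and twice that value.

For part 3, put $s=R^q/p$. If $s\le1$, taking $p$ entries equal to $s^{1/q}$ gives $h\ge ps^{1/q}$, and Hölder's inequality gives $h=O_q(ps^{1/q})$. If $s>1$, taking $p\lfloor s\rfloor$ ones gives $h\ge pH_{\lfloor s\rfloor}$. Those positions cannot contribute more, and by Hölder's inequality the others contribute $O_q(p)$. In both cases $h=\Theta_q(p\ln(1+s^{1/q}))$. ∎

In particular, the bound in Example 4.3 of Bertsimas et al. (2023) is not tight in general, even with unequal scales.

**Nominal coefficients.** Suppose the variables are nonnegative and the coefficient matrix is $\bar a+u$ with $\bar a\ge0$. Then $z_{\rm acp}\le(1+\Phi)z_{\rm aro}$.

Indeed, duality gives $\lambda\geq0$ and $0\le\zeta\in B$ with $b^T\lambda=z_{\rm ro}$ and $\sum_i\lambda_i(\bar a_{ij}+\sigma_{ij}\zeta_{ij})\ge f_j$. The requirements $\sum_i\lambda_i\sigma_{ij}\zeta_{ij}$ can be covered by a pair $(\lambda',\zeta')$ with $\zeta'\in B\cap Z$ and $b^T\lambda'\le\Phi\,z_{\rm ro}$. Then $\lambda+\lambda'$ is dual feasible in the scenario $\zeta'$.

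**Where no improvement is possible.** Under right hand side uncertainty, let $\bar d>0$ be the top corner of the constraint-wise set, and let $\overline U$ be compact and convex. A supporting hyperplane of $\overline U-\mathbb R^m_+$ at $\rho_{\rm aro}\bar d$ has a normal $\pi\ge0$. Minimizing $\max_u\pi^Ty(u)$ subject to $y(u)\ge u$ attains the ratio $\rho_{\rm aro}$ exactly.

Under coefficient uncertainty, it matters that each parameter scales its own coefficient. If $m\le p$ and we instead allow $u_i=(\sum_{j\le\Delta}\zeta_{ij})\,e_i$, the first construction of Section 3.2 attains $1/\rho_{\rm aro}$.

## 4 Exact asymptotics for box uncertainty

In this section $\Delta=p$. Limits are taken as $k\to\infty$, uniformly in $m$ and $p$. The proofs are in Appendix A. For $1\le q<\infty$, define

$$I_q=\int_0^\infty s^{1/q-1}e^{-s}\,ds,\qquad\kappa_q=\frac{q^{1/q}}{I_q}.$$

Thus $\kappa_1=1$ and $\kappa_2=\sqrt{2/\pi}$.

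**Theorem 4.1.** *Fix $1\le q<\infty$, and let $Z=\{\|\zeta\|_q\le R\}$ with $0<R\le1$. Then*

$$\Phi=(\kappa_q+o(1))\,\frac{p^{1/q}\ln k}{R}.$$

The static bound here is $1/\rho_{\rm ro}=p^{1/q}/R$. Adaptivity multiplies it by $(\kappa_q+o(1))\ln k$, where the shrinkage bound allows $m^{1/q}$.

For large budgets, the limit is an integer-valued step function of the exponent.

**Theorem 4.2.** *Fix $\theta\in(0,1)$ such that $1/\theta$ is not an integer, and let $Z=\{\|\zeta\|_\infty\le1,\ \|\zeta\|_1\le pk^\theta\}$. Then*

$$\Phi\to\lceil1/\theta\rceil.$$

## 5 Improvement of adaptive over static problems

Consider the budget coupling with an integer $\Gamma\in[kp]$, and take $\Delta=\min\{\Gamma,p\}$. Then $U=\Pi(\overline U)$, so $z_{\rm cp}=z_{\rm aro}$. By Corollary 3.1.1, the largest adaptivity gap under a global budget is

$$\sup\frac{z_{\rm acp}}{z_{\rm cp}}=\Theta\left(\frac{\ln(1+k\min\{\Gamma,p\}/p)}{\ln(1+\Gamma/p)}\right).$$

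Theorem 4.2 also describes this gap, since $U=\Pi(\overline U)$ there as well.

We now drop symmetry and let $\overline U\subset\mathbb R_+^{m\times p}$ be any compact convex set containing $0$. Let $\sigma_{ij}=\max_{u\in\overline U}u_{ij}$, and let $e_{ij}$ denote the matrix units. We call the matrices $\sigma_{ij}e_{ij}$ the *axis points* of $\overline U$.

Lemma 4.1 of Bertsimas et al. (2023) states that $\Pi(\overline U)\subseteq mp\,\overline U$, which gives $z_{\rm acp}/z_{\rm cp}\le mp$. The authors also assert that this value is attained. Their proof uses that $\overline U$ contains its axis points, and this extra hypothesis is needed.

**Example 5.1.** For $0<\varepsilon\le1$, let $\overline U$ be the convex hull of $0$ and

$$\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix},\quad\begin{pmatrix}0&0&1\\0&1&0\end{pmatrix},\quad\begin{pmatrix}\varepsilon&0&0\\0&\varepsilon&0\end{pmatrix}.$$

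Take $n_1=0$, $b=(1,1)$ and $d=(1,1,0)$. Then $z_{\rm cp}=2$. In (2), the first two columns force $\lambda_1,\lambda_2>0$. The third column then forces $u$ to be a multiple of the last matrix. Hence $z_{\rm acp}=2/\varepsilon$, and the ratio is unbounded.

With the extra hypothesis, the factor $m$ is replaced by a logarithm. The proof is in Appendix B.

**Theorem 5.1.** *Consider all compact convex sets $\overline U\subset\mathbb R_+^{m\times p}$ that contain $0$ and their axis points, and all data with $b>0$ and $0<z_{\rm cp}<\infty$. As $k\to\infty$,*

$$\sup\frac{z_{\rm acp}}{z_{\rm cp}}=(1+o(1))\,p\ln k.$$

## 6 Conclusions

For box or budget rows with a symmetric coupling, the worst-case benefit is determined, up to constants, by the size of the coupling set in one harmonic direction. For boxes, the adaptive benefit exceeds the static bound by at most a logarithmic factor, and this factor is necessary.

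Our characterization does not cover other constraint-wise sets or couplings without symmetry. We also leave open the limit in Theorem 4.2 when $1/\theta$ is an integer.

## References

A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

P. Awasthi, V. Goyal and B. Y. Lu. On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. *Mathematical Programming*, 173:313–352, 2019.

A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.

D. Bertsimas, V. Goyal and B. Y. Lu. A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Mathematical Programming*, 150:281–319, 2015.

D. Bertsimas, L. Na, B. Stellato and I. Wang. The benefit of uncertainty coupling in robust and adaptive robust optimization. arXiv:2302.10369, 2023.

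D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52:35–53, 2004.

J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

R. LePage, M. Woodroofe and J. Zinn. Convergence to a stable distribution via order statistics. *Annals of Probability*, 9:624–632, 1981.

## Appendices

## A Proof of results in Section 4

### Proof of Theorem 4.1

Let $q'$ be the exponent conjugate to $q$. Since $R\le1$, we have $B\cap Z=Z$. By Hölder's inequality, the least $\ell_q$ norm of a column $\zeta_{\cdot j}$ that meets its requirement is $|f_j|/\|\lambda\circ\sigma_{\cdot j}\|_{q'}$. Rescaling $\lambda$ gives

$$V(Z)=\frac1R\inf_{\lambda\ge0,\ \lambda\neq0}\ (b^T\lambda)\Big(\sum_{j:\,f_j\ne0}\frac{|f_j|^q}{\|\lambda\circ\sigma_{\cdot j}\|_{q'}^q}\Big)^{1/q}.\tag{5}$$

For a unit-rate Poisson process $(G_n)$, let $Y=\|(1/G_n)_{n\ge1}\|_{q'}$, which is finite almost surely. We first show that

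$$\mathbb EY^{-q}=\kappa_q^q.$$

For $q=1$, this says $\mathbb EG_1=1$. For $q>1$, Campbell's formula gives $\mathbb E\exp(-tY^{q'})=\exp(-I_qt^{1/q'})$. Since $Y^{-q}=(Y^{q'})^{-(q-1)}$,

$$\mathbb EY^{-q}=\frac{\int_0^\infty t^{q-2}\exp(-I_qt^{1/q'})\,dt}{\int_0^\infty t^{q-2}e^{-t}\,dt}=q'(q-1)I_q^{-q}=qI_q^{-q}.$$

*Upper bound.* Let $\lambda$ be optimal for the box, with at most $k$ positive entries. Put

$$\varepsilon=1/\ln k,\qquad M=k/\varepsilon^2,\qquad L=2\ln k,\qquad\lambda_i'=\lambda_i(1+X_i).$$

By Lemma 3.1, $\mathbb E\,b^T\lambda'=(1+o(1))\ln k\cdot b^T\lambda$.

Fix a column with $f_j\ne0$. Discard the terms $\lambda_i\sigma_{ij}$ that are smaller than $\varepsilon/k$ times the column sum. The remaining terms have sum $\mu_j\ge(1-\varepsilon)|f_j|$. Dividing them by $\mu_j$ gives numbers $a_i$ with $a_iM\ge\ln k$ and $\|a\|_{q'}\ge k^{-1/q}$.

Adding nonnegative entries together does not decrease an $\ell_{q'}$ norm. So Lemma 3.1 yields

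$$\|\lambda'\circ\sigma_{\cdot j}\|_{q'}\ge\mu_j\max\{k^{-1/q},Y_k\},\qquad Y_k=\big\|(\min\{1/G_n,\ln k\})_{n:\,G_n\le L}\big\|_{q'}.$$

As $k\to\infty$, $Y_k$ increases to $Y$. On the event $G_1\le L$, we have $Y_k^{-q}\le\max\{G_1,1\}^q$. By dominated convergence,

$$\mathbb E\max\{k^{-1/q},Y_k\}^{-q}\le ke^{-L}+\mathbb E[Y_k^{-q};\,G_1\le L]=\kappa_q^q+o(1).$$

The sum in (5), evaluated at $\lambda'$, therefore has mean at most $p(\kappa_q^q+o(1))$. By Jensen's inequality for the logarithm, in some realization the product in (5) is at most its value with the cost and the sum replaced by their means. This proves the upper bound, for all $\sigma\ge0$ with $V(B)<\infty$.

*Lower bound.* Let $n=\lfloor k/\ln k\rfloor$. For $i\in[n]$ and $j\in[p]$, let the $\sigma_{ij}$ be independent copies of $Y$, and let the other rows be zero. Put $b=\mathbf 1$ and $f_j=\frac1n\sum_{i\le n}\sigma_{ij}$. Then $V(B)\le1$.

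By superposition, for every fixed probability vector $\nu\in\mathbb R^n$, the variables $\|\nu\circ\sigma_{\cdot j}\|_{q'}$ are independent copies of $Y$.

Fix a small $\delta>0$. Choose $A$ with $\mathbb E\min\{Y^{-q},A\}\ge\kappa_q^q-\delta$, and put $T=\lceil1/\delta\rceil$. Let $\mathcal N$ be the set of probability vectors whose entries are multiples of $1/(n(T+1))$. Then $|\mathcal N|\le2^{n(T+2)}$. Rounding up to multiples of $1/(nT)$ shows that every probability vector $\lambda$ satisfies $\lambda\le(1+\delta)\nu$ for some $\nu\in\mathcal N$.

Since $p\ge n\ln k$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,

$$\frac1p\sum_j\min\big\{\|\nu\circ\sigma_{\cdot j}\|_{q'}^{-q},A\big\}\ge\kappa_q^q-2\delta,\qquad\forall\nu\in\mathcal N.\tag{6}$$

Next, $Y\ge W:=\min\{1/G_1,n\}$. From $\Pr(1/G_1>s)=1-e^{-1/s}$ we get $\mathbb EW\ge\ln n-1/2$ and $\mathbb EW^2\le2n$. By Chebyshev's inequality, $\Pr(f_j<(1-\delta)\ln n)=o(1)$. By Markov's inequality, with probability $1-o(1)$ this happens for at most $\delta p/A$ columns.

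Fix a realization with both properties. Removing the exceptional columns lowers the left side of (6) by at most $\delta$. Then (5) gives

$$V(Z)\ge\frac1R\cdot\frac{1-\delta}{1+\delta}\,\ln n\cdot\big(p(\kappa_q^q-3\delta)\big)^{1/q}.$$

Since $\ln n=(1-o(1))\ln k$ and $\delta$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 4.2

Let $J=\lceil1/\theta\rceil\ge2$, so that $1/J<\theta<1/(J-1)$. Let $\Gamma=pk^\theta$.

*Upper bound.* Let $\lambda$ be optimal for the box, with at most $k$ positive entries. Put $Q=k^{1/J}$, $\delta=1/\ln k$ and $\Lambda=\ln^4k$. For $t=0,\dots,J-1$, let $X_{it}$ equal $Q^t$ with probability $Q^{-t}$ and $0$ otherwise, all independently. Define $\lambda_i'=\lambda_i\sum_tX_{it}$. Then $\lambda'\ge\lambda$ and $\mathbb E\,b^T\lambda'=J\,b^T\lambda$.

Fix a column with $f_j\ne0$, and let $a_i=\lambda_i\sigma_{ij}/\sum_l\lambda_l\sigma_{lj}$. Discard the rows with $a_i<1/(\Lambda k)$, whose total is at most $1/\Lambda$. For each other row, let $t(i)$ be the largest $t\in\{0,\dots,J-1\}$ with $a_iQ^t\le1/\Lambda$, or $0$ if there is none. In every case,

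$$a_iQ^{t(i)}\ge1/(\Lambda Q).$$

Set $\zeta_{ij}=1$ if $X_{i,t(i)}>0$, and set the other entries of the column to zero. The expected number of ones is $\sum_iQ^{-t(i)}\le\Lambda Q$.

The sum $\sum_ia_iX_{i,t(i)}$ has mean between $1-1/\Lambda$ and $1$. Its terms with $t(i)=0$ are constant, and its other terms lie in $[0,1/\Lambda]$. By Chernoff's bound, it is below $1-2\delta$ with probability at most $\exp(-\Lambda\delta^2/2)=o(1/k)$. When that happens, set $\zeta_{ij}=1$ on the whole support of $\lambda$.

Now every column satisfies $\sum_i\lambda_i'\sigma_{ij}\zeta_{ij}\ge(1-2\delta)|f_j|$. Moreover,

$$\mathbb E\|\zeta\|_1\le p(\Lambda Q+1)=o(\Gamma).$$

So $\zeta\in Z$ with probability $1-o(1)$. For fixed $\eta>0$, we have $b^T\lambda'\le(1+\eta)J\,b^T\lambda$ with probability at least $\eta/(1+\eta)$. For large $k$ both events occur together, and therefore $\limsup\Phi\le J$.

*Lower bound.* Now let

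$$Q=\lfloor(k/J)^{1/(J-1)}\rfloor,\qquad n=Q^{J-1},\qquad p_0=n\lfloor p/(Jn)\rfloor\ge p/(2J).$$

We use $n$ rows and $J$ classes of $p_0$ columns. For $t=0,\dots,J-1$, partition the rows into groups of size $Q^t$, and distribute the columns of class $t$ equally among these groups. Such a column has $\sigma_{ij}=Q^{-t}$ on its group and $f_j=1$. All other entries of $\sigma$ and $f$ are zero, and $b_i=1/n$. Taking $\lambda_i=1$ on the $n$ rows gives $V(B)\le1$.

Let $(\lambda,\zeta)$ be feasible for $Z$ with $b^T\lambda\le J$. Fix a small $\delta>0$, and put $s=\Gamma/(\delta p_0)$. Since $\theta<1/(J-1)$, we have $s=o(Q)$.

In class $t$, at most a fraction $\delta$ of the columns have $\sum_i\zeta_{ij}>s$. At most $\delta n/Q^t$ rows have $\lambda_i>JQ^t/\delta$, so at most a fraction $\delta$ of the columns meet such a row.

In any other column, the rows with $\lambda_i\le\delta Q^t/s$ contribute at most $\delta$ to the requirement. Hence the multipliers of its group that lie in

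$$\mathcal I_t=\big(\delta Q^t/s,\ JQ^t/\delta\big]$$

sum to at least $(1-\delta)Q^t$. This holds for at least a fraction $1-2\delta$ of the groups, so

$$\frac1n\sum_{i:\,\lambda_i\in\mathcal I_t}\lambda_i\ge(1-\delta)(1-2\delta).$$

For large $k$ the intervals $\mathcal I_t$ are disjoint, because $s=o(Q)$. Summing over $t$ gives $b^T\lambda\ge J(1-3\delta)$. Thus $\liminf\Phi\ge J$. ∎

## B Proof of results in Section 5

### Proof of Theorem 5.1

Let $B$ be the box and $Z$ the unit $\ell_1$ ball.

*Upper bound.* Since $\overline U$ is nonnegative and $z_{\rm cp}<\infty$, we have $f\ge0$. By linear programming duality,

$$z_{\rm cp}\ge\max\{f^Tv\mid v\ge0,\ \sigma v\le b\}=V(B).$$

By convexity, $\overline U$ contains $\sigma\circ\zeta$ for every nonnegative $\zeta\in Z$. As $f\ge0$, the bound (2) gives $z_{\rm acp}\le V(Z)$. Theorem 4.1 with $q=R=1$ completes this direction.

*Lower bound.* Take the example from the proof of Theorem 4.1 with $q=R=1$ and $p-3$ columns. It has $n\ge2$ nonzero rows and $b=\mathbf 1$, and $f$ is the average of those rows.

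Append two columns $e_1$ and $e_2$ to $\sigma$, each with objective coefficient $1/n$. Then $f$ is still the average of the nonzero rows, and $V(Z)$ does not decrease. Finally, append a $p$-th variable with objective coefficient $0$. Let all variables be adaptive.

For $i\in[n]$, let $u^{(i)}$ have row $i$ equal to $(\sigma_i,0)$, its other rows in $[n]$ equal to $(0,\dots,0,1)$, and its remaining rows zero. Let $\overline U$ be the convex hull of the following matrices:

- $0$ and $u^{(1)},\dots,u^{(n)}$;
- $\sigma_{ij}e_{ij}$ for $i\in[n]$ and $j<p$;
- $e_{ip}$ for $i\in[n]$.

This set contains its axis points. Every static solution satisfies $(\sigma_i,0)^Ty\le1$ for all $i\in[n]$. Averaging these inequalities gives $z_{\rm cp}\le1$. A small multiple of the objective vector is feasible, so $z_{\rm cp}>0$.

Let $(\lambda,u)$ be feasible in (2). The two appended columns force $\lambda_1,\lambda_2>0$. The last column then forces $u_{1p}=u_{2p}=0$. Every $u^{(i)}$ has a one in at least one of these two positions, so none of them appears in a convex combination representing $u$.

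The first $p-1$ columns of $u$ therefore equal $\sigma\circ\zeta$ with $\zeta\ge0$ and $\|\zeta\|_1\le1$. Consequently,

$$z_{\rm acp}\ge V(Z)\ge(1-o(1))(p-3)\ln\min\{m,p-3\}=(1-o(1))\,p\ln k.\qquad∎$$
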